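# Multi-armed Bandits Under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit experiments are run in batches because responses take time and the experiment has a deadline. Counting batches measures that time only if all responses take equally long, and in that case optimal minimax regret requires order $\log\log T$ rounds of waiting [GHRZ19]. We determine the trade-off between regret and calendar time for an arbitrary response-time distribution $F$. Both the minimax and the problem-dependent regret are found within logarithmic factors, and the minimax trade-off is found within universal constants. In particular, the fully sequential rate $O(\sqrt{KT})$ is attainable by a deadline that grows with neither $T$ nor $K$ if and only if $\int_0^1\log\log(e/F(s))\,ds<\infty$. This holds for exponential, gamma, Weibull and log-normal response times. When $F'(0)$ exists, logarithmic regret is attainable by a fixed deadline if and only if $F'(0)>0$. If response times may depend on rewards, the upper tail of $F$ takes the place of the lower tail, and we determine that trade-off for every fixed number of arms.

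## 1 Introduction and Main Results

A sequential experiment uses each outcome before making its next decision, so it cannot move faster than outcomes come back. When outcomes are slow, as with patients in a trial or workers on a crowdsourcing platform, many pulls must be pending at once. The batched bandit problem [PRCS16, GHRZ19] models this by limiting the number of rounds. In that model, $\Omega(\log\log T)$ rounds are needed for the optimal minimax regret and $\Omega(\log T/\log\log T)$ for the optimal problem-dependent regret. However, a round is a unit of time only if every response takes equally long. When response times vary, a large cohort starts to respond long before its typical member does. We therefore study the question behind the batch constraint: *how much time does it take to learn with small regret?*

There are $K\ge2$ arms, and arm $i$ yields independent rewards with law $\mathcal N(\mu^{(i)},1)$. Write $\mu^\star=\max_i\mu^{(i)}$ and $\Delta_i=\mu^\star-\mu^{(i)}$, and assume $\Delta_i\le1$. The learner must launch $T\ge K$ pulls by a *deadline* $D$. Pull $t$ uses arm $\pi_t$ and is launched at calendar time $S_t$, where
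$$0\le S_1\le\dots\le S_T\le D .$$
Its reward is revealed at time $S_t+\tau_t$. The *response times* $\tau_t\in(0,\infty]$ are i.i.d. with distribution function $F$. Except in Theorem 4, they are independent of the rewards. At time $0$ and whenever responses arrive, the policy may replan the arms and launch times of its remaining pulls, using what it has seen and external randomness.

The regret $R_T(\pi)=\sum_{t\le T}\Delta_{\pi_t}$ counts every pull, whether or not it has responded. As in [GHRZ19], we study
$$R^\star_{\text{min-max}}=\inf_\pi\sup_{\Delta_i\le1}\mathbb E[R_T(\pi)],\qquad R^\star_{\text{pro-dep}}=\inf_\pi\sup_{0<\Delta\le1}\Delta\cdot\sup_{\Delta_i\in\{0\}\cup[\Delta,1]}\mathbb E[R_T(\pi)],$$
now as functions of $(K,T,D,F)$.

If $\tau\equiv1$, the pulls launched during $[j-1,j)$ depend only on those launched before $j-1$. Hence $\tau\equiv1$ and $D=M-1$ is exactly the $M$-batch problem with an adaptive grid. Fully sequential policies achieve the orders $\sqrt{KT}$ and $K\log T$ [AB09, LR85].

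Our first result gives both regrets for every $F$ and every deadline. Put $n=T/K$. For $\theta\in\{1/2,1\}$ define
$$A_\theta=\min_{1\le M\le T}\ \min_{\substack{d_k\ge0\\ d_1+\dots+d_{M-1}\le D}}\left(\frac{n}{\prod_{k=1}^{M-1}F(d_k)^{\theta^k}}\right)^{1/(1+\theta+\dots+\theta^{M-1})}.\tag{1}$$
The minimum is attained because $F$ is upper semicontinuous. Below, $c$ and $C$ are positive universal constants.

**Theorem 1.** *For all $F$, $D\ge0$ and $T\ge K\ge2$,*
$$\frac{cKA_{1/2}}{\log^{10}T}\le R^\star_{\text{min-max}}\le C\sqrt{\log T}\cdot KA_{1/2},\qquad \frac{cKA_1}{\log^{10}T}\le R^\star_{\text{pro-dep}}\le C\log T\cdot KA_1 .$$

For $M$ batches, (1) gives $A_{1/2}=n^{1/(2-2^{1-M})}$ and $A_1=n^{1/M}$. These are the exponents of [GHRZ19], where the wider range $\Delta_i\le\sqrt K$ changes only the power of $K$.

Logarithmic factors hide whether a deadline costs anything at all. Our main theorem removes them, in both $K$ and $T$. Let $Q(u)=\inf\{s\in[0,\infty):F(s)\ge u\}$, with $\inf\emptyset=\infty$, and define
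$$\Phi_T(\rho)=\inf_{y\ge2}\Bigg\{Q\Big(\frac y{\rho^2}\Big)+\sum_{l\ge1:\ y^{2^l}\le T}Q\Big(\frac{y^{-2^l}}{\rho^2}\Big)\Bigg\}.\tag{2}$$
Up to constants, this is the time needed to come within a factor $\rho$ of the sequential minimax regret.

**Theorem 2.** *For all $F$, $T\ge K\ge2$ and $\rho\ge1$:*

*(a) If $D\ge48\,\Phi_T(\rho)$, then $R^\star_{\text{min-max}}\le C\rho\sqrt{KT}$.*

*(b) If $T\ge\max\{K^2,C\}$, $\rho\le T^{1/8}$ and $D<\Phi_T(C\rho)/8$, then $R^\star_{\text{min-max}}>\rho\sqrt{KT}$.*

For fixed $\rho$, the sum in (2) has order $\log\log T$ terms. They are all equal when the response time is constant. For other laws they may form a convergent series.

**Corollary 1.** *The following are equivalent.*

1. $\int_0^1\log\log(e/F(s))\,ds<\infty$.
2. *For every $D>0$ there is $C_{F,D}$ such that $R^\star_{\text{min-max}}\le C_{F,D}\sqrt{KT}$ for all $T\ge K\ge2$.*
3. *For some fixed $D$ and $K$, $\liminf_{T\to\infty}R^\star_{\text{min-max}}/\sqrt T<\infty$.*

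The condition holds whenever $\log(1/F(s))$ grows at most polynomially in $1/s$. This covers the exponential, gamma, Weibull, log-normal and inverse Gaussian laws. It fails if response times are bounded away from zero. At the boundary, suppose $F(s)=\exp(-\exp(s^{-\beta}))$ near zero. The time needed for regret $O(\sqrt{KT})$ is then bounded for $\beta<1$, of order $\log\log\log T$ for $\beta=1$, and of order $(\log\log T)^{1-1/\beta}$ for $\beta>1$.

The problem-dependent regret has a different threshold.

**Theorem 3.** *Let $F$ be arbitrary and $D>0$.*

*(a) Put $M=2\lceil\log_2T\rceil$ and $b=\max_{v\in[M]}\frac{v+\log K}{F(vD/M)}$. There is a policy with $\mathbb E[R_T(\pi)]\le Cb\sum_{i:\Delta_i>0}\Delta_i^{-1}$ on every instance.*

*(b) If $T\ge\max\{K^2,C\}$, then*
$$R^\star_{\text{pro-dep}}\ge cK\left(\log T+\min\Big\{T^{1/4},\ \frac1{\mathbb E[T^{-\tau/(128D)}]}\Big\}\right).$$

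**Corollary 2.** *Fix $K$ and $D>0$. If $F(s)=\Theta(s^\alpha)$ as $s\downarrow0$, with $\alpha>0$, then*
$$R^\star_{\text{pro-dep}}=\Theta\big((\log T)^{\max\{1,\alpha\}}\big).$$
*If $F'(0)\in[0,\infty]$ exists, then $R^\star_{\text{pro-dep}}=O(\log T)$ if and only if $F'(0)>0$.*

These results rely on early responders being representative. Our last theorem describes what happens when they need not be. Suppose that rewards lie in $[0,1]$, and that each arm has an arbitrary unknown joint law of reward and response time, whose second marginal is $F$. Define
$$u_l=(\rho/\sqrt T)^{2^{-l}},\qquad\Psi_T(\rho)=\sum_{l\ge0:\ u_l\le1/\rho}Q(1-u_l).$$

**Theorem 4.** *In this model, let $2\le\rho\le T^{1/4}$. The minimax regret is at most $CK\rho\sqrt T$ if $D\ge4\Psi_T(\rho)$, and at least $\rho\sqrt T/96$ if $D<\Psi_T(\rho)/9$.*

Every term of $\Psi_T$ is at least the median of $F$, so the $\log\log T$ barrier returns for every law. With exponential response times, regret $O(\sqrt T)$ takes time $\Theta(\log T)$ under dependence and bounded time under independence.

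We leave open whether the factor $\log K$ in Theorem 3(a) is needed, and what the right dependence on $K$ is in Theorem 4.

### 1.1 Related works

Batched regret was characterized up to logarithmic factors for two arms in [PRCS16], and for $K$ arms and adaptive grids in [GHRZ19]. Regret $O(\sqrt{KT\log K})$ with $O(\log\log T)$ batches follows from [CDS13]. Later work improved the problem-dependent bound [EKMM21] and treated grids imposed by the environment [QW26]. Best-arm identification under a deadline is studied in [AAAK17, TKS+21]. All of these works count time in rounds.

The literature on delayed feedback allows random delays, but prescribes one pull per time step [JGS13, LSKM21, SZM26]. The closest work is [LSKM21]. It trades a factor $1/q$ in regret against the $q$-quantile of the delay, and shows that upper quantiles matter when delays depend on rewards. We use both ideas, with a different quantile at every scale. Control of the launch times is essential here. With log-normal response times and a fixed deadline, a constant launch rate spends $T^{1-o(1)}$ pulls before the first response. Random evaluation times with a fixed number of workers are considered in [KKSP18]. To our knowledge, the optimal trade-off between cumulative regret and deadline was previously known only for constant response times.

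Several of our tools have antecedents. Algorithm 1 is a paced form of successive elimination [EMM06, GHRZ19]. Algorithm 2 finds a reference arm before eliminating, as in [KKS13], by a fast tournament of the kind used in [AAAK17]. Algorithm 3 repairs its mistakes in the spirit of noisy search with backtracking [FRPU94]. Lemma 3 adapts the change of measure used for adaptive grids in [GHRZ19]. Conditions like the one in Corollary 1 occur in the explosion of heavy-tailed branching random walks [ADGO13] and in nonlinear Volterra inequalities [Szw92]. We use no results from these last two papers.

### 1.2 Organization

Section 2 gives the policies for Theorems 1–3, and Section 3 proves the corresponding lower bounds. Section 4 proves Theorem 4. The appendices contain auxiliary lemmas and the proofs of the main lemmas and corollaries.

### 1.3 Notations

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$, and denote a fixed optimal arm by $\star$. The constants $c,C$ may change from line to line. A *cohort* is a set of pulls of one arm launched together. An empty average is $0$.

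## 2 The Policies

If a procedure below asks for more than $T$ pulls, the policy makes only the first $T$. In Sections 2.2, 2.3 and 4 we analyze the uncut procedure.

### 2.1 Paced successive elimination

The first policy lets the number of responses set the pace of launching.

> **Algorithm 1.** Input: $\theta\in\{1/2,1\}$ and $a\ge1$. Set $L=8\log T$ and $\mathcal A=[K]$. At time $0$ and whenever responses arrive, while pulls remain:
>
> (a) Let $O_i$ be the number of responses of arm $i$. Form the interval of radius $\sqrt{L/O_i}$ around their average. Remove from $\mathcal A$ every arm whose interval lies strictly below that of another arm in $\mathcal A$.
>
> (b) Let $m=\min_{i\in\mathcal A}O_i$. Bring the total number of pulls of each arm in $\mathcal A$ up to $\lceil a(2m+L)^\theta\rceil$.
>
> At time $D$, give all remaining pulls to any arm in $\mathcal A$.

*Proof of the upper bounds in Theorem 1.* Take $a=A_\theta$, and let $M,d_1,\dots,d_{M-1}$ attain (1). Define $z_1=a$ and $z_{j+1}=a(z_jF(d_{M-j}))^\theta$, so that $z_M=n$.

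By independence, we may draw a sequence of response times for each arm in advance, and draw each reward when it arrives. Let $X_{ij}$ count the response times at most $d_{M-j}$ among the first $\lceil z_j\rceil$ of arm $i$. Let $E$ be the event that all intervals contain their means and that $2X_{ij}+L\ge z_jF(d_{M-j})$ for all $i,j$.

For a given arm and value of $O_i$, the interval fails with probability at most $2e^{-L/2}$. By the binomial bound (9) with $t=(\lambda+L)/2$, each condition on $X_{ij}$ fails with probability at most $e^{-L/2}$. Hence $\mathbb P(E^c)\le3T^{-2}$, and $E^c$ contributes $O(1)$ regret.

On $E$, arm $\star$ stays active and every active arm has $\Delta_i\le\min\{1,4\sqrt{L/m}\}$. Therefore
$$2m+L\le33L/\Delta_i^2.\tag{3}$$
In particular, step (b) pulls arm $i$ at most $2a(33L/\Delta_i^2)^\theta$ times in total.

Suppose that pulls remain at time $D$. We claim that $a(2m+L)^\theta\ge z_j$ from time $\sum_{h<j}d_{M-h}$ onward. This is clear for $j=1$. If it holds for $j$, every active arm has $\lceil z_j\rceil$ pulls by that time, and has at least $X_{ij}$ responses after a further wait of $d_{M-j}$. This proves the claim for $j+1$.

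Taking $j=M$ and using (3), the arm chosen at time $D$ satisfies $T\le Ka(33L/\Delta_i^2)^\theta$. Thus, on $E$,
$$R_T(\pi)\le3Ka(33L)^\theta\max_{i:\Delta_i>0}\Delta_i^{1-2\theta}.$$
The choices $\theta=1/2$ and $\theta=1$ give the two bounds. ∎

### 2.2 Minimax regret without logarithms

**Description of the policy.** Early stages need few observations, so they can afford to launch far more pulls than they will hear from. They then wait only for an extreme lower quantile of $F$.

If $\rho^2>n$, Theorem 2(a) is trivial because $T\le\rho\sqrt{KT}$. Otherwise, fix $y$ at which the expression in (2) is at most $2\Phi_T(\rho)<\infty$. Finiteness forces $y\le\rho^2$. Put $y_k=y^{(3/2)^{k-3}}$ for $k\ge1$, and
$$\varepsilon_1=\frac\rho{\sqrt n},\quad p_1=\frac y{\rho^2},\qquad\qquad\varepsilon_k=\frac{\rho y_k}{\sqrt n},\quad p_k=\frac{y_k^{-1/4}}{\rho^2}\quad(k\ge2).$$
Let $\kappa$ be the largest $k$ with $\varepsilon_k\le1$.

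The routine $\mathsf{Sample}(B,m,l)$ launches a fresh cohort of size $\lceil m/p_l\rceil$ for each arm in $B$ and waits for time $Q(p_l)$. It returns the average $\hat\mu^{(i)}$ of the responses received from each of these cohorts. We call $l$ the *index* of the call.

> **Algorithm 2.** Set $\mathcal A_\kappa=[K]$. For the stages $k=\kappa,\kappa-1,\dots,1$:
>
> (a) Put $B_0=\mathcal A_k$ and $w_r=y_{2^rk}^3$. For $r=0,1,\dots$, call $\mathsf{Sample}\big(B_r,\ 4^r\varepsilon_k^{-2}\log(ew_{r+1}),\ 2^rk\big)$. Let $B_{r+1}$ consist of the $\lceil K/w_{r+1}\rceil$ arms of $B_r$ with the highest averages, or all of $B_r$ if it is smaller. Stop once $w_{r+1}\ge K$, and call the single remaining arm $c_k$.
>
> (b) If $k\ge2$, call $\mathsf{Sample}\big(\mathcal A_k,\ 16\varepsilon_k^{-2}\log(ey_k),\ k\big)$ and set $\mathcal A_{k-1}=\{i\in\mathcal A_k:\hat\mu^{(i)}\ge\hat\mu^{(c_k)}-2\varepsilon_k\}$.
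>
> Finally, give all remaining pulls to $c_1$.

**Regret analysis.** Let $\mu_k^\star$ be the largest mean in $\mathcal A_k$. The following lemma controls the active arms in mean square, which avoids a union bound over arms.

**Lemma 1.** *We have $\mathbb E[\mu^\star-\mu^{(c_1)}]\le C\rho/\sqrt n$. Moreover, for every $k\le\kappa$,*
$$\mathbb E\sum_{i\in\mathcal A_k}(\mu_k^\star-\mu^{(i)})^2\le CK\varepsilon_{k+1}^2 .$$

*Proof of Theorem 2(a).* We first check the deadline. Every index $l$ that is used has $y_l\le T$. Indeed, $y_1\le\rho^2\le n$, a stage $k\ge2$ has $y_k\le\sqrt n$, and a call with $r\ge1$ has $y_l^3<K$.

The sequence $\omega_l=Q(p_l)\mathbb 1(y_l\le T)$ is nonincreasing, so $\sum_{k\ge1}\omega_{2^rk}\le2^{-r}\sum_l\omega_l$. The total waiting time is therefore at most $3\sum_l\omega_l$.

For $l\le8$ we use $\omega_l\le Q(y/\rho^2)$. For $l\ge9$ there is $h\ge1$ with $y^{2^h}\le y_l^{1/4}<y^{2^{h+1}}$, and each $h$ arises at most twice. If $\omega_l>0$, then the term $Q(y^{-2^h}/\rho^2)$ appears in (2) and is at least $\omega_l$. The total time is thus at most $3\cdot8\cdot2\Phi_T(\rho)\le D$.

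For the regret, note that $\mu^{(c_1)}\le\mu_k^\star$ for every $k$. Hence
$$R_T(\pi)\le T(\mu^\star-\mu^{(c_1)})+\sum_k\ \sum_{t\text{ in stage }k}(\mu_k^\star-\mu^{(\pi_t)}).\tag{4}$$
By Lemma 1, the first term has expectation at most $C\rho\sqrt{KT}$.

Consider a call with index $l$ in stage $k$. Since $y\ge2$, we have $4^r\le l^2\le C\log^2y_l$ and $\log y_{2l}\le5\log^2y_l$. Each arm in the call therefore receives at most $C\varepsilon_k^{-2}p_l^{-1}\log^4(ey_l)$ pulls. The call involves at most $\beta K$ arms, where $\beta=1$ if $l=k$ and $\beta=2y_l^{-3}$ if $l>k$. By Cauchy–Schwarz and Lemma 1, its expected contribution to (4) is at most
$$CK\log^4(ey_l)\cdot\frac{\sqrt\beta\,\varepsilon_{k+1}}{\varepsilon_k^2\,p_l}.$$
There are three cases for the last fraction:

- If $l=k=1$, it equals $\rho\sqrt n\,y_2/y\le\rho\sqrt n\,y_1^{-1/4}$.
- If $l=k\ge2$, it equals $\rho\sqrt n\,y_l^{3/2-2+1/4}=\rho\sqrt n\,y_l^{-1/4}$.
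- If $l>k$, then $y_{k+1}\le y_l$ and $\varepsilon_k\ge\varepsilon_1$, so it is at most $\sqrt2\,\rho\sqrt n\,y_l^{-3/2+1+1/4}=\sqrt2\,\rho\sqrt n\,y_l^{-1/4}$.

At most $l+1$ calls have index $l$. Since $y_l\ge2^{(3/2)^{l-3}}$, the sum $\sum_l(l+1)y_l^{-1/4}\log^4(ey_l)$ is bounded by a universal constant. As $K\sqrt n=\sqrt{KT}$, the proof is complete. ∎

**Remark 1.** The proof uses only that a pull responds within time $Q(p)$ with probability at least $p$. A known lower bound on $F$ therefore suffices, and the law may differ between arms. Instant launching is not needed either. If pulls can be launched at rate at most $\Lambda$, the running time increases by at most $T/\Lambda$.

### 2.3 Reversible elimination

**Description of the policy.** Algorithm 1 multiplies the cost of speed by the factor $\log T$ needed for confidence. To avoid this, we decide quickly at low confidence and let later responses from the same pulls overturn mistakes.

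Let $M$ and $b<\infty$ be as in Theorem 3(a). A cohort of *level* $j$ has size $\lceil48b\,4^j\rceil$. At any moment, its interval has radius $2^{-j}$ and is centered at the average of its responses so far.

> **Algorithm 3.** All arms start at level $0$. In round $t=1,\dots,M$, held at time $(t-1)D/M$:
>
> (a) An arm is *suspended* for this round if the interval of its latest cohort lies strictly below the interval of some cohort, of any arm and any level.
>
> (b) Every other arm moves from its level $j$ to level $\min\{j+2,t\}$ and launches a cohort of the new level.
>
> At time $D$, assign any remaining pulls arbitrarily.

**Regret analysis.** Call a cohort *accurate* when its interval contains the mean of its arm. By Lemma 5, a level-$j$ cohort launched $v\in[M]$ rounds ago satisfies
$$\mathbb P(|\hat\mu-\mu|>\eta)\le3\exp\big(-6\cdot4^j\eta^2(v+\log K)\big),\qquad0<\eta\le1.\tag{5}$$
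Let $W_t$ be the largest age $v\in[M]$ at which some cohort launched in round $t$ is inaccurate, or $0$ if there is none. Let $g_t$ be $t$ minus the level of $\star$ after round $t$. Define
$$r_t=\max_{1\le u\le t}(u+W_u-t),\qquad H_t=g_t+2r_t,$$
with $g_0=r_0=0$. Thus $H_t$ accounts for the present lag of the best arm and for the rounds it may still lose to existing cohorts.

**Lemma 2.** *For all $t\le M$, $\mathbb E[e^{2H_t}]\le4$.*

*Proof of Theorem 3(a).* If $\star$ reaches level $M/2$, all $T$ pulls have been launched. By Lemma 2, this fails with probability at most $4e^{-M}\le4/T$. The last step therefore costs at most $4\max_i\Delta_i$.

Fix $i$ with $\Delta_i>0$, and let $j_0$ be the least integer with $2^{-j_0}<\Delta_i/4$. For $h\ge0$ with $j_0+h<M$, we bound the probability that arm $i$ ever moves up from level $j_0+h$. Such a move occurs after round $j_0+h$.

Let $E_h$ be the event that $H_t\le h-1$ for all $j_0\le t\le j_0+h$. By Lemma 2, $\mathbb P(E_h^c)\le4(h+1)e^{-2h}$. On $E_h$, arm $\star$ first reaches a level at least $j_0$ in some round $\sigma\in[j_0,j_0+h]$. That level is at most $j_0+1$, so
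$$\sigma-j_0-1+W_\sigma\le H_\sigma\le h-1 .$$
The cohort of $\star$ launched in round $\sigma$ is therefore accurate in every round after $j_0+h$. In those rounds its lower endpoint is at least $\mu^\star-2\cdot2^{-j_0}>\mu^{(i)}+2\cdot2^{-j_0}$.

To escape suspension on $E_h$, the level-$(j_0+h)$ cohort of arm $i$ must overestimate $\mu^{(i)}$ by more than $2^{-j_0}$ at some age. By (5), this has probability at most $\sum_{v\ge1}3e^{-6\cdot4^hv}\le e^{-2h}$.

A move from level $j$ launches at most $Cb\,4^j$ pulls. Since $4<e^2$, the expected number of pulls in the cohorts of arm $i$ is at most
$$Cb\Big(\sum_{j<j_0}4^j+\sum_{h\ge0}4^{j_0+h}(4h+5)e^{-2h}\Big)\le Cb\,4^{j_0}\le\frac{Cb}{\Delta_i^2}.$$
Multiplying by $\Delta_i$ and summing over arms completes the proof. ∎

## 3 Lower Bound

A general policy has no rounds, and its launch times may depend on everything it observes. We first show that low regret limits the number of launches in terms of the number of responses. We then extract a deterministic schedule from a single run of the policy.

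### 3.1 A speed limit

Say that a policy has *type* $(\theta,a)$ if, for every $\Delta\in(0,1]$, its regret is at most $Ka\Delta^{1-2\theta}$ whenever one arm has mean $\Delta$ and the others have mean $0$. A policy with minimax regret at most $Ka$ has type $(1/2,a)$. A policy with problem-dependent regret at most $Ka$ has type $(1,a)$.

Let $P_0$ be the law of the experiment when all means are zero. Let $O(x)$ be the number of responses received by the launch time $S_x$.

**Lemma 3.** *For a policy of type $(\theta,a)$, any $x\in[T]$ and any $\delta\in(0,1]$,*
$$P_0\Big(x/K\le a\delta^{-3}\max\{1,O(x)/K\}^\theta\Big)\ge1-3\delta .$$

For $j\ge0$ put
$$x_j=\lceil T2^{-j}\rceil,\qquad s_j=S_{x_j},\qquad z_j=n2^{-j},\qquad w_j=10^5(j+1)^{10}.$$
For $l\ge1$, the block of pulls $x_l,\dots,x_{l-1}-1$ has at most $2Kz_l$ members, all launched at or after time $s_l$. It is empty for $l>\lceil\log_2T\rceil$. Call the block *$\lambda$-regular* if, for every $d$, at most $2Kz_l\lambda F(d)$ of its response times are at most $d$. By Lemma 6, this has probability at least $1-1/\lambda$. If every block $l>j$ is $\lambda_l$-regular, then
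$$O(x_j)/K\le\sum_{l>j}2\lambda_lz_lF(s_j-s_l).\tag{6}$$
Regularity holds for all $d$ at once, so (6) is valid however the launch times were chosen. Combining it with Lemma 3 gives the following.

**Lemma 4.** *If a policy of type $(\theta,a)$ exists, then there are integers $0=j_0<\dots<j_{M-1}\le\lceil\log_2T\rceil$ and numbers $d_k\ge0$ with $d_1+\dots+d_{M-1}\le D$ such that*
$$z_{j_{k-1}}\le aw_{j_k}\big(z_{j_k}F(d_k)\big)^\theta\quad(1\le k<M),\qquad z_{j_{M-1}}\le aw_{j_{M-1}}.\tag{7}$$

*Proof of the lower bounds in Theorem 1.* In Lemma 4 we have $M\le T$, and every weight is at most $w=C\log^{10}T$. Iterating (7) gives
$$n\le(aw)^{1+\theta+\dots+\theta^{M-1}}\prod_{k=1}^{M-1}F(d_k)^{\theta^k}.$$
Hence $aw\ge A_\theta$. ∎

### 3.2 Minimax regret

*Proof of Theorem 2(b).* Suppose that $R^\star_{\text{min-max}}\le\rho\sqrt{KT}$. Apply Lemma 4 with $\theta=1/2$ and $a=2\rho\sqrt n$. The last inequality in (7) gives
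$$T^{1/8}\le\sqrt n/\rho\le C\,4^{j_{M-1}}.$$
For $T\ge C$ it follows that $j_{M-1}\ge\frac1{32}\log_2T$, and in particular $M\ge2$.

Choose $\rho'=C\rho$ so that $8\rho^2w_j^2\le\rho'^2\,2^{j/2}$ for all $j$. Squaring the other inequalities in (7) gives
$$F(d_k)\ge2^{\,1+j_k/2-2j_{k-1}}/\rho'^2 .$$
Let $k_0$ be the largest $k\ge1$ with $j_k\ge8j_{k-1}$. It exists because $j_0=0$. Put $y=2^{1+j_{k_0}/4}$ and $H=M-1-k_0$. Then $j_{k_0+h}\le8^hj_{k_0}$ for $0\le h\le H$, and consequently
$$F(d_{k_0})\ge y/\rho'^2,\qquad F(d_{k_0+h})\ge y^{-8^h}/\rho'^2\quad(1\le h\le H).$$

Write $q_0=Q(y/\rho'^2)$ and $q_l=Q(y^{-2^l}/\rho'^2)$ for $l\ge1$. We have shown that $\sum_{h=0}^Hq_{3h}\le D$.

If $y^{2^l}\le T$, then $2^lj_{k_0}/4\le\log_2T\le32\cdot8^Hj_{k_0}$, so $l\le3H+7$. Since $(q_l)$ is nonincreasing,
$$\Phi_T(\rho')\le\sum_{l=0}^{3H+7}q_l\le8\sum_{h=0}^Hq_{3h}\le8D.\qquad∎$$

### 3.3 Problem-dependent regret

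A union bound over scales would lose powers of $\log T$ here, so we average over scales instead.

*Proof of Theorem 3(b).* Consider a policy with problem-dependent regret $Ka$.

The bound $a\ge c\log T$ is standard. Under the means $(1/2,0,\dots,0)$, some arm $i\ge2$ has at most $8a$ expected pulls. Raising its mean to $1$ gives an instance at KL divergence at most $4a$. Both regrets are at most $2Ka$. The Bretagnolle–Huber inequality $1-\mathsf{TV}\ge\frac12e^{-D_{\rm KL}}$ [Tsy09, Lemma 2.6] gives $4Ka\ge\frac T8e^{-4a}$, and hence $a\ge c\log T$.

For the other term, assume $a\le T^{1/4}$ and put $J=\lfloor\frac18\log_2T\rfloor$. Fix $0\le j<J$. For $T\ge C$ we have $z_j\ge T^{3/8}>12^3a$. Apply Lemma 3 at $x_j$ with $\delta=1/12$, and apply (6) with $\lambda_{j+h}=10\cdot2^{h/2}$. With $P_0$-probability at least $1/2$,
$$1\le Ca\sum_{h\ge1}2^{-h/2}F(s_j-s_{j+h}).\tag{8}$$
So there is a run in which (8) holds for at least $J/2$ values of $j$. Fix that run.

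Put $d=4D/J$, and call $j$ *slow* if $s_j-s_{j+h}>hd$ for some $h\ge1$. Cover the smallest slow index by the corresponding interval $[j,j+h)$, then cover the next uncovered slow index, and so on. These intervals are disjoint, so their total length is at most $D/d=J/4$.

Hence (8) holds for some $j$ that is not slow. Using $J\ge\frac1{16}\log_2T$, we obtain
$$1\le Ca\sum_{h\ge1}2^{-h/2}F(hd)\le4Ca\,\mathbb E[2^{-\tau/(2d)}]\le4Ca\,\mathbb E[T^{-\tau/(128D)}].\qquad∎$$

## 4 Reward-dependent Response Times

This section proves Theorem 4. Write $u=u_0=\rho/\sqrt T$. By randomizing within the atoms of $F$, attach to each pull a uniform variable $U$ with $\tau=Q(1-U)$. The policy can generate $U$ when the response arrives. After a wait of $Q(1-p)$, it has seen every pull of a cohort with $U>p$.

### 4.1 Upper bound

As in life-table estimation [KM58], we estimate the contribution of slow responders from old cohorts and that of fast responders from recent ones.

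Put $v_k=u^{(2/3)^k}$ and $p_k=\max\{u,v_k^2\}$. Let $\kappa$ be the first $k\ge0$ with $v_k\ge1/\rho$. Then $v_\kappa\le\rho^{-2/3}\le2^{-2/3}$, so $\sum_{k\le\kappa}v_k^\gamma$ is bounded by a constant for each fixed $\gamma>0$.

In stage $k=0,\dots,\kappa$, launch a cohort of size $\lceil Tv_k\rceil$ for each active arm and wait for time $Q(1-p_k)$. Each $p_k$ lies in $[u,1/\rho]$, and each interval $[u_l,u_{l+1})$ contains at most four of them. The total time is therefore at most $4\Psi_T(\rho)$.

Let $Y$ denote the reward, and let $\mathrm{av}_h$ denote the average over an arm's entire stage-$h$ cohort. After stage $k$, estimate the arm's mean by
$$\hat\mu=\sum_{h<k}\mathrm{av}_h\big[Y\mathbb 1(p_h<U\le p_{h+1})\big]+\mathrm{av}_k\big[Y\mathbb 1(U>p_k)\big].$$
This uses only responses already received. For the analysis, draw all cohorts of all arms in advance. The bias of $\hat\mu$ is at most $u$. It is a sum of independent terms in $[0,T^{-1/2}]$, and its variance is at most
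$$\sum_{h<k}\frac{v_{h+1}^2}{Tv_h}+\frac1{Tv_k}=\frac1T\sum_{h<k}v_h^{1/3}+\frac1{Tv_k}\le\frac C{Tv_k}.$$
By Bernstein's inequality, the error exceeds $\varepsilon_k=u+C\log(e/v_k)/\sqrt{Tv_k}$ with probability at most $v_k$. Call this a failure.

After stage $k$, eliminate the arms whose estimates are more than $2\varepsilon_k$ below the largest active estimate. After stage $\kappa$, give all remaining pulls to any active arm.

If no failure occurs through stage $k$, then $\star$ survives and all survivors have gaps at most $4\varepsilon_k$. A first failure in stage $k+1$ thus costs at most $Kv_{k+1}\cdot4T\varepsilon_k$ in expectation, and a failure in stage $0$ costs at most $KuT$. Adding the regret incurred without failures gives
$$\mathbb E[R_T(\pi)]\le3KTu+12KT\sum_{k<\kappa}v_k^{2/3}\varepsilon_k+4T\varepsilon_\kappa\le CK\rho\sqrt T.\qquad∎$$

### 4.2 Lower bound

Suppose that a policy has worst-case regret $R<\rho\sqrt T/96$. Under $P_0$, let all rewards be Bernoulli$(1/2)$ and independent of $U$. Under $P_i$, change the reward of arm $i$ to Bernoulli$(1/2+\gamma)$ when $U\le p$, where $\gamma\le1/4$. The other arms then have gap $p\gamma$.

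For $x'\le x$, let
$$E=\{S_x-S_{x'}<Q(1-p)\},\qquad Z_i=\mathbb 1_E\cdot|\{t\le x:\pi_t\ne i\}|.$$
The variable $Z_i$ is determined by what happens strictly before time $S_{x'}+Q(1-p)$. No altered reward from a pull $t\ge x'$ has arrived by then. So $Z_i$ has the same law under $P_i$ as when only the first $x'-1$ pulls are altered.

The KL divergence of $P_0$ from that modified experiment is at most $4p\gamma^2(x'-1)$. Since $\sum_iZ_i=(K-1)x\mathbb 1_E$, Pinsker's inequality and averaging over $i$ give
$$R\ge p\gamma x\Big(\tfrac12P_0(E)-\gamma\sqrt{2p(x'-1)}\Big).$$

First take $x'=1$, $x=T$, $p=u$ and $\gamma=1/4$. If $D<Q(1-u)$, this gives $R\ge\rho\sqrt T/8$, a contradiction. So every term of $\Psi_T(\rho)$ is at most $D$.

Next, for $l\ge3$ with $u_l\le1/\rho$, take
$$p=u_l,\qquad x=\lceil Tu_l\rceil,\qquad x'=\lceil Tu_{l-3}\rceil=\lceil Tp^8\rceil,\qquad\gamma=\tfrac1{12}(Tp^9)^{-1/2}.$$
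Here $\gamma\le1/12$ because $p\ge T^{-1/16}$. If $P_0(E)\ge1/2$, then $R\ge\sqrt T\,p^{-5/2}/96$, again a contradiction. Hence
$$\mathbb E_0\big[S_{\lceil Tu_l\rceil}-S_{\lceil Tu_{l-3}\rceil}\big]\ge\tfrac12Q(1-u_l).$$
The left sides sum to at most $3D$. Including the terms with $l\le2$, we get $\Psi_T(\rho)\le9D$. ∎

## A Auxiliary Lemmas

We use the Chernoff bound for a binomial variable $X$ with mean $\lambda$:
$$\mathbb P(X\le\lambda-t)\le e^{-t^2/(2\lambda)},\qquad t\ge0.\tag{9}$$

**Lemma 5.** *Suppose that a cohort has $\lambda$ expected responses after a fixed wait, and let $\hat\mu$ be their average. If response times are independent of rewards, then for $0<\eta\le1$,*
$$\mathbb P(|\hat\mu-\mu|>\eta)\le3e^{-\lambda\eta^2/8}.$$

*Proof.* By (9), fewer than $\lambda/2$ responses arrive with probability at most $e^{-\lambda/8}$. Given any count of at least $\lambda/2$, the Gaussian tail is at most $2e^{-\lambda\eta^2/4}$. ∎

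**Lemma 6** [Dan45]. *Let $\hat F$ be the empirical distribution function of finitely many independent draws from $F$. For $\lambda\ge1$,*
$$\mathbb P\big(\hat F(d)>\lambda F(d)\text{ for some }d\big)\le1/\lambda .$$

*Proof.* Write the draws as $Q(U_t)$ with $U_t$ uniform, and let $G$ be the empirical distribution function of the $U_t$. Then $\hat F=G\circ F$. As $u$ decreases from $1$, the ratio $G(u)/u$ is a nonnegative martingale with mean $1$. Doob's maximal inequality gives the claim. ∎

## B Proof of Main Lemmas

### B.1 Proof of Lemma 1

Consider call $r$ in step (a) of stage $k$, and condition on the past. Let $m$ be its second argument, and let $\xi_r\in[0,1]$ be the drop in the largest mean from $B_r$ to $B_{r+1}$.

If $\xi_r>2\eta$, then either a fixed best arm of $B_r$ is underestimated by more than $\eta$, or at least $K/w_{r+1}$ arms are overestimated by more than $\eta$. Lemma 5 and Markov's inequality give
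$$\mathbb P(\xi_r>2\eta)\le6w_{r+1}e^{-m\eta^2/8}.$$
Integrating, $\mathbb E[\xi_r^2]\le C\log(ew_{r+1})/m=C4^{-r}\varepsilon_k^2$. By Minkowski's inequality,
$$\mathbb E\big[(\mu_k^\star-\mu^{(c_k)})^2\big]\le C\varepsilon_k^2.\tag{10}$$

Now let $k\ge2$ and condition on everything before step (b). A fixed best arm of $\mathcal A_k$ is removed only if its estimate or that of $c_k$ errs by more than $\varepsilon_k$. By Lemma 5, this has probability at most $6y_k^{-2}$. Since $c_k$ always survives, (10) gives
$$\mathbb E[\mu_k^\star-\mu_{k-1}^\star]\le Cy_k^{-2}\varepsilon_k=\frac{C\rho}{y_k\sqrt n}.$$
Summing over $k$ and using (10) for $k=1$ proves the first claim.

For the second claim, keep the same conditioning. Fix $i\in\mathcal A_k$ and put $g=\mu^{(c_k)}-\mu^{(i)}$. If $g>4\varepsilon_k$, then arm $i$ survives only if its estimate or that of $c_k$ errs by more than $g/4$. This has probability at most $6\exp(-g^2/(8\varepsilon_k^2))$. In all cases, therefore,
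$$g_+^2\,\mathbb P(i\in\mathcal A_{k-1})\le C\varepsilon_k^2 .$$
Every survivor satisfies $0\le\mu_{k-1}^\star-\mu^{(i)}\le(\mu_k^\star-\mu^{(c_k)})+g_+$. Summing over $i$ and using (10) proves the claim for $\mathcal A_{k-1}$. It holds for $\mathcal A_\kappa$ because $\varepsilon_{\kappa+1}>1$. ∎

### B.2 Proof of Lemma 2

Note that $r_t=\max\{r_{t-1}-1,W_t\}$. If $r_{t-1}=0$, all existing cohorts are accurate in round $t$. Then $\star$ is not suspended, and $g_t=(g_{t-1}-1)_+$. If $r_{t-1}\ge1$, then $g_t\le g_{t-1}+1$ and $r_t\le r_{t-1}-1+W_t$. In both cases,
$$H_t\le(H_{t-1}-1)_++2W_t .$$

Let $\mathcal G_t$ be generated by all rewards and response times, including pending ones, of the cohorts launched through round $t$. Then $H_t$ is $\mathcal G_t$-measurable. By (5) and a union bound over arms, $\mathbb P(W_t=v\mid\mathcal G_{t-1})\le3e^{-6v}$ for $v\ge1$. Hence $\mathbb E[e^{4W_t}\mid\mathcal G_{t-1}]\le2$, and
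$$\mathbb E[e^{2H_t}]\le2\big(1+e^{-2}\,\mathbb E[e^{2H_{t-1}}]\big).$$
The lemma follows by induction from $H_0=0$. ∎

### B.3 Proof of Lemma 3

The claim is trivial if $x/K\le a/\delta$. Otherwise put
$$\Delta=\Big(\frac{Ka}{\delta x}\Big)^{1/(2\theta)}<1,\qquad m=\frac{K\delta^2}{\Delta^2},\qquad E=\{O(x)\le m\}.$$
The claimed inequality holds outside $E$, so it suffices to show that $P_0(E)\le3\delta$.

Let $P_i$ give mean $\Delta$ to arm $i$ and mean $0$ to the others. Put $Z_i=\mathbb 1_E\cdot|\{t\le x:\pi_t\ne i\}|$.

Condition on all response times and on the external randomness. Their joint law does not depend on the instance. List the rewards in order of arrival, breaking ties by pull number. The arm and arrival time of each entry are determined by the earlier entries. In particular, $Z_i$ is determined by the first $\lfloor m\rfloor$ entries.

Let $m_i$ be the number of those entries that come from arm $i$. The KL divergence between their laws under $P_0$ and $P_i$ is $\Delta^2\mathbb E_0[m_i]/2$, and $\sum_im_i\le m$. By the inequalities of Pinsker and Jensen, the total variation distances average to at most $\sqrt{m\Delta^2/(4K)}=\delta/2$.

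Since $0\le Z_i\le x$ and $\sum_iZ_i=(K-1)x\mathbb 1_E$, the regret assumption gives
$$\Delta\delta x=Ka\Delta^{1-2\theta}\ge\frac\Delta K\sum_i\mathbb E_i[Z_i]\ge\Delta x\Big(\frac{P_0(E)}2-\frac\delta2\Big).$$
Thus $P_0(E)\le3\delta$. ∎

### B.4 Proof of Lemma 4

Put $\delta_j=1/(10(j+1)^2)$, so that $w_j=\delta_j^{-5}$ and $4\sum_j\delta_j<1$. By a union bound, there is a run in which the inequality of Lemma 3 holds at every $x_j$ with $\delta=\delta_j$, and every block $l$ is $\delta_l^{-1}$-regular. In that run, (6) gives
$$O(x_j)/K\le\max_{j<l\le\lceil\log_2T\rceil}\delta_l^{-2}z_lF(s_j-s_l),$$
where an empty maximum is $0$.

Since $z_j\le x_j/K$, each $j$ satisfies one of two alternatives. Either $z_j\le aw_j$, or there is $l$ with $j<l\le\lceil\log_2T\rceil$ and
$$z_j\le aw_l\big(z_lF(s_j-s_l)\big)^\theta .$$
Start from $j_0=0$ and follow the second alternative until the first holds. The resulting waits $d_k=s_{j_{k-1}}-s_{j_k}$ sum to at most $D$. ∎

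## C Proof of the Corollaries

*Proof of Corollary 1.* For any $l_0$,
$$\sum_{l\ge l_0}Q(2^{-2^l})=\int_0^\infty\big|\{l\ge l_0:F(s)<2^{-2^l}\}\big|\,ds .$$
Where $F(s)>0$, the integrand differs from $\log_2\log(e/F(s))$ by a bounded amount, and where $F(s)=0$ both are infinite. The integrand vanishes for $s\ge1$ if $2^{-2^{l_0}}\le F(1)$. Hence statement 1 holds exactly when this series converges for some $l_0$.

Assume that it converges. Then $Q(0+)=0$. Taking $y=2$ in (2), dominated convergence gives $\sup_T\Phi_T(\rho)\to0$ as $\rho\to\infty$. Theorem 2(a) now yields statement 2, which implies statement 3.

Assume statement 3. By Theorem 2(b), there is a fixed $\rho$ with $\Phi_T(\rho)\le8D$ for infinitely many $T$. Choose an integer $h\ge0$ with $\rho^2\le2^{2^h}$. Only $y\le\rho^2$ gives a finite value in (2). For such $y$ we have $y^{2^l}\le2^{2^{l+h}}$ and $y^{-2^l}/\rho^2\ge2^{-2^{l+h+1}}$. Letting $T\to\infty$ gives $\sum_{l\ge h+2}Q(2^{-2^l})\le8D$, which proves statement 1. ∎

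*Proof of Corollary 2.* If $\liminf_{s\downarrow0}F(s)/s^\alpha>0$, then in Theorem 3(a),
$$b=O\Big(\max_{v\in[M]}(v+\log K)(M/v)^\alpha\Big)=O\big((\log T)^{\max\{1,\alpha\}}\big).$$
The case $F'(0)>0$ is covered by $\alpha=1$.

For the lower bounds, use $\mathbb E[e^{-\lambda\tau}]=\int_0^\infty F(x/\lambda)e^{-x}\,dx$. This is $O(\lambda^{-\alpha})$ if $F(s)=O(s^\alpha)$. By dominated convergence, it is $o(1/\lambda)$ if $F'(0)=0$. Apply Theorem 3(b) with $\lambda=\log T/(128D)$. ∎
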